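# Active Level Set Volume Estimation for Smooth Functions with Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many applications ask how much of the input space of an expensive, noisy function lies above a threshold. We determine how many adaptively chosen evaluations this takes for a $\beta$-Hölder function of $d$ variables, $\beta>1$, whose gradient does not vanish at the threshold. To our knowledge, the best earlier guarantee valid in every dimension was a root mean squared error of order $\log n/\sqrt n$ after $n$ evaluations. We show that the optimal error, in the local minimax sense, is
$$(2J-1+o(1))\,\frac{\sigma D}{\sqrt n},\qquad J=\Big\lfloor\log_\beta\Big(\beta+\frac{d-1}{2}\Big)\Big\rfloor .$$
Here $\sigma$ is the noise level and $D$ is the sensitivity of the volume to the threshold. The parametric rate is therefore attainable in every dimension, but the sample complexity is $1,9,25,49,\dots$ times the classical efficiency bound. The only exceptions occur when the logarithm is an integer at least 2, where we place the factor between $2J-3$ and $2J-1$.

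## 1 Introduction

An expensive black-box system is often judged by one number: the probability that its mean response exceeds a threshold when the input is drawn from a known distribution. We call this number the *volume* of the level set. In structural reliability it is the probability of failure under random loads. In the testing of a learned model it is the share of operating conditions in which the model is accurate enough. In both cases the experimenter chooses where to evaluate the system, and each evaluation is costly and noisy. The basic question is how many evaluations a given accuracy requires.

**Related Works**

One approach learns the level set and then measures it. Gaussian process methods have been designed for the set (Gotovos et al., 2013) and for its volume (Bect et al., 2012), and Bect et al. (2019) prove consistency for strategies of the latter kind. Rates for noise-free evaluations appear in Bachoc et al. (2021) and Bernard et al. (2022). With noise, a $\beta$-smooth boundary can be learned actively to accuracy $n^{-\beta/(2\beta+d-1)}$ up to logarithms, and no better (Castro and Nowak, 2008). This rate deteriorates quickly with $d$.

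A volume can be easier to estimate than the set itself (see, e.g., Arias-Castro et al., 2016). With passively sampled inputs, however, functionals of this type have the nonparametric rate $n^{-\beta/(2\beta+1)}$ even when $\beta$ is large (Chen and Gao, 2025).

Nested simulation ignores smoothness and repeatedly evaluates randomly drawn inputs. Its error was reduced from $n^{-1/3}$ (Gordy and Juneja, 2010) to about $n^{-2/5}$ (Broadie et al., 2011), and then to $\log n/\sqrt n$ (Giles and Haji-Ali, 2019). The last bound applies to our problem. In the other direction, adding an unknown constant to the function gives the efficiency bound $\sigma D/\sqrt n$. For a single root in one dimension, stochastic approximation attains this bound (Lai and Robbins, 1979).

To our knowledge, it has remained *open* whether the logarithm can be removed in general, and whether the efficiency bound can then be attained. We show that the logarithm can always be removed, whereas the efficiency bound is unattainable once $d>2\beta^2-2\beta+1$. This differs from the behavior of quadratic functionals, which are efficiently estimable above a smoothness threshold and lose the $\sqrt n$ rate below it (Bickel and Ritov, 1988).

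Our algorithm builds on line sampling (Koutsourelakis et al., 2004), multilevel Monte Carlo (Giles, 2008) and the boundary interpolation scheme of Castro and Nowak (2008). Our lower bound uses a prior made of independent random bumps (see Tsybakov, 2009). It splits information over independent units, as Lee and Valiant (2021) do for coins. The new ingredients are the anchors in the algorithm and the matching nested layers in the lower bound.

Our contributions are the following.

- We give an algorithm, *Anchored Multilevel Volume Estimation* (AMVE), with mean squared error at most $((2J-1)^2\sigma^2D^2+o(1))/n$ for every $\beta>1$ and every $d$.
- We prove that no adaptive algorithm improves this constant on any neighborhood of any regular function, outside the exceptional cases above.
- We show that the $\sqrt n$ rate is impossible on $C^1$ neighborhoods when $d\ge2$.

## 2 Background

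Let $S=[0,1]^d$, fix $\beta>1$, and set
$$\ell=\lceil\beta\rceil-1,\qquad \gamma=\min(\beta-1,1),\qquad B=\beta+\tfrac{d-1}2,\qquad J=\lfloor\log_\beta B\rfloor\ge1 .$$
Constants $C$ do not depend on $n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a>0$.

**Hölder Functions.** The norm $\|f\|_\beta$ adds the supremum norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Its closed balls are compact in $C^1(S)$, and their members have $\gamma$-Hölder gradients. We use the product and composition estimates (Hörmander, 1976, Appendix A)
$$\|fg\|_\beta\le C(\|f\|_\beta\|g\|_\infty+\|f\|_\infty\|g\|_\beta),\qquad \|\phi\circ v\|_\beta\le C_M\|\phi\|_\beta\ \text{ if }\|v\|_\beta\le M. \tag{1}$$

**Martingale Inequalities.** Let $\varepsilon_t$ be standard normal and independent of the past, and let $g_t$ be bounded and predictable. Then $\mathbb E(\sum_t g_t\varepsilon_t)^2=\mathbb E\sum_t g_t^2$. The Burkholder–Davis–Gundy inequality gives
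$$\mathbb E\max_t\Big|\sum_{i\le t}g_i\varepsilon_i\Big|^{2k}\le C\,\mathbb E\Big(\sum_tg_t^2\Big)^k,\qquad k=1,2. \tag{2}$$

**The van Trees Inequality** (Gill and Levit, 1995). Suppose the data have a density that is smooth in a parameter $\delta$, with centered score and Fisher information $I(\delta)$. Give $\delta$ the density $\delta_n^{-1}\cos^2(\pi\delta/(2\delta_n))$ on $[-\delta_n,\delta_n]$. For every estimator $\hat\psi$ and every $C^1$ function $\psi$,
$$\mathbb E(\hat\psi-\psi(\delta))^2\ge\frac{(\mathbb E\psi'(\delta))^2}{\mathbb E I(\delta)+\pi^2/\delta_n^2}. \tag{3}$$

## 3 Proposed Method

### 3.1 Problem Statement

We take the threshold to be zero.

**Active Volume Estimation Problem:** A Lipschitz probability density $p$ on $S$ is known, and $f:S\to\mathbb R$ is unknown. For $t=1,\dots,n$, a possibly randomized algorithm chooses $x_t\in S$ using the past. It observes $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. It then estimates
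$$V(f)=\int_{\{f>0\}}p(x)\,dx .$$
Only queries are counted as cost.

**Definition 1.** A function $f$ with $\|f\|_\beta<\infty$ is *regular* if $\Gamma_f=\{f=0\}$ lies in the interior of $S$ and $\nabla f\neq0$ on $\Gamma_f$. Its *sensitivity* is the surface integral
$$D(f)=\int_{\Gamma_f}\frac{p}{|\nabla f|}.$$
The class $\mathcal R(L,\kappa)$ consists of all $f$ with $\|f\|_\beta\le L$ such that $|f(x)|<\kappa$ implies $|\nabla f(x)|\ge\kappa$ and $\operatorname{dist}(x,\partial S)\ge\kappa$.

The class $\mathcal R(L,\kappa)$ is compact in $C^1$. Every regular function has a $\|\cdot\|_\beta$-neighborhood inside such a class. If $\Gamma_f$ is empty then $V$ is constant near $f$, and we omit this trivial case.

The next lemma writes the volume as an average over one-dimensional root-finding problems.

**Lemma 2.** Let $f_0$ be regular. There exist

- a finite disjoint union $U$ of $(d-1)$-dimensional cubes, and constants $b,\kappa_0,\rho_0>0$ and $V_0$;
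- a map $x:U\times[-b,b]\to S$ that is an isometry on each piece;
- a function $w\ge0$ on $U\times[-b,b]$ that is Lipschitz on each piece,

such that the following holds whenever $\|f-f_0\|_{C^1}\le\rho_0$. Each function $F_u(t)=f(x(u,t))$ has $F_u'\ge\kappa_0$ and a root $z(u)\in[-b/2,b/2]$. Put
$$G_u(t)=\int_t^bw(u,s)\,ds,\qquad A(u)=\frac{w(u,z(u))}{F_u'(z(u))}.$$
Then, for $u$ uniform on $U$ and every continuous $g$,
$$V(f)=V_0+\mathbb E_uG_u(z(u)),\qquad \int_{\Gamma_f}\frac{g\,p}{|\nabla f|}=\mathbb E_u\big[g(x(u,z(u)))A(u)\big]. \tag{4}$$
In particular $D(f)=\mathbb E_uA(u)$, and $D$ is continuous in the $C^1$ norm.

*Proof.* At each point of $\Gamma_{f_0}$, take orthonormal coordinates $(u,t)$ with the $t$-axis along $\nabla f_0$. By uniform continuity of $\nabla f_0$, there are $b,b',\kappa_0>0$ such that each box $[-b',b']^{d-1}\times[-b,b]$ lies in $S$ and has $\partial_tf_0\ge2\kappa_0$, with $f_0<0$ at $t=-b/2$ and $f_0>0$ at $t=b/2$.

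The interiors of finitely many boxes cover $\Gamma_{f_0}$. Let $U$ be the disjoint union of their bases, with counting measure if $d=1$. Choose smooth $\varphi_i\ge0$ supported in these boxes with $\sum_i\varphi_i=1$ near $\Gamma_{f_0}$.

For small $\rho_0$ the claims about $F_u$ hold, and $f$ has the same nonzero sign as $f_0$ on the support of $1-\sum_i\varphi_i$. Set $w=|U|\varphi_ip$ on box $i$, and $V_0=\int_{\{f_0>0\}}(1-\sum_i\varphi_i)p$. The first identity is Fubini's theorem. The second holds because the surface element of the graph of $z$ is $(|\nabla f|/\partial_tf)\,du$. ∎

### 3.2 Anchored Multilevel Estimation

We call $u$ a *line*. The basic operation on a line is a local polynomial fit.

**Fit$(u,t',s)$.** Query each of $\ell+1$ equally spaced points spanning $[t'-s,t'+s]$ exactly $\lceil s^{-2\beta}\log^2n\rceil$ times. Return the polynomial $P$ of degree at most $\ell$ that interpolates the averages. Also return a zero $t$ of $P$ in $[t'-s,t'+s]\cap[-3b/4,3b/4]$, or $t=t'$ if there is none.

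We now fix a sequence of accuracies. Since $\beta^{J+1}>B$, there is $\lambda\in(1,\beta)$ with $\lambda^J>B/\beta$. For $0\le k\le K=qJ$, let
$$c=\frac{\min(\beta-\lambda,\gamma)}{4\beta\lambda^J},\qquad e_k=\frac{1-c}2\,\lambda^{(k-K)/q},\qquad a_k=n^{-e_k},\qquad s_k=a_k^{1/\beta}.$$
Here $q$ is a fixed integer, large enough that $e_k-e_{k-1}\le c/2$. We have $1/(4\lambda^J)\le e_0<\beta/(2B)$, and $e_k\le\lambda e_j$ when $k-j\le q$. Hence
$$s_0^\gamma\le n^{-c},\qquad a_j\le n^{-c}s_k\quad\text{whenever }0\le k-j\le q. \tag{5}$$

A pilot stage (Lemma 4) supplies approximations $t_0(u)$ of $z(u)$ and $\hat A(u)\ge0$ of $A(u)$ for all lines. On a given line we refine the root by
$$(P_k,t_k)=\mathrm{Fit}(u,t_{k-1},s_k),\qquad k=1,\dots,K,$$
and we put $P_0=0$.

The usual first-order estimate of $G_u(z)$ is $G_u(t_k)+\hat AF_u(t_k)$. Using it at every level would require measuring $F_u$ at a new point for each $k$. Instead, we measure the residual $F_u-P_k$ at an earlier point $t_{\iota(k)}$, called the *anchor*, where
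$$\iota(k)=q\min(\lfloor k/q\rfloor,J-1).$$
Write $\bar P_k$ for $P_k$ clipped to $[-1,1]$, and define $W_{-1}=G_u(t_0)$ and
$$W_k=G_u(t_k)+\hat A(u)\big[F_u(t_{\iota(k)})-\bar P_k(t_{\iota(k)})\big],\qquad \Delta_k=W_k-W_{k-1}.$$

When the anchor does not move, the unknown value of $F_u$ cancels in $\Delta_k$. Thus $\Delta_0$ contains one unknown value, and each of $\Delta_q,\Delta_{2q},\dots,\Delta_{(J-1)q}$ contains two. These are the $2J-1$ *anchor terms*.

Let $N_0=\lceil na_0\rceil$, and $N_k=\lceil n^{1-c/2}a_k^2+\log n\rceil$ for $k\ge1$.

> **Algorithm 1: AMVE**
>
> **Input:** budget $n$, density $p$, parameters $\beta,L,\kappa$.
>
> 1. Run the pilot stage to obtain the lines, $t_0$ and $\hat A$.
> 2. For $k=0,\dots,K$, draw $N_k$ independent uniform lines $u_{k,i}$. On each, run the first $k$ fits with fresh queries.
> 3. Let $n_1$ be the number of queries used so far, and put $n'=(n-n_1-2\sum_kN_k)/(2J-1)$.
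> 4. For each anchor term, with $k$ its level, query its point on line $u_{k,i}$ exactly $\lceil n'\hat A(u_{k,i})/\sum_j\hat A(u_{k,j})\rceil$ times. Skip lines with $\hat A=0$.
> 5. Form $\hat\Delta_{k,i}$ by substituting the resulting averages for the unknown values in $\Delta_k$.
>
> **Output:** $\hat V=V_0+\mathbb E_uG_u(t_0(u))+\sum_{k=0}^KN_k^{-1}\sum_i\hat\Delta_{k,i}$, clipped to $[0,1]$.

## 4 Theoretical Analysis

We first control the fits and the pilot stage. We then bound the risk of AMVE and prove the matching lower bound. Throughout, $n$ is sufficiently large.

### 4.1 Preliminaries

**Lemma 3.** In the setting of Lemma 2, let $\|f\|_\beta\le L$. Suppose that $s$ is below a sufficiently small constant and $|t'-z(u)|\le s/2$. Except with negligible probability, Fit$(u,t',s)$ returns $(P,t)$ with $P(t)=0$, $|t-z(u)|\le Cs^\beta$, and
$$|P-F_u|\le Cs^\beta,\qquad |P'-F_u'|\le Cs^{\beta-1}\qquad\text{on }[t'-s,t'+s].$$

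*Proof.* Each average has error at most $s^\beta$, except with probability $2\exp(-\log^2n/(2\sigma^2))$. Let $T$ be the Taylor polynomial of $F_u$ of degree $\ell$ at $t'$. On the window, $F_u-T=O(s^\beta)$ and $F_u'-T'=O(s^{\beta-1})$.

The polynomial $P-T$ is $O(s^\beta)$ at the nodes. After rescaling to $[-1,1]$, equivalence of norms on polynomials of degree at most $\ell$ gives the same two bounds for $P-T$. This proves the displayed inequalities.

Since $F_u'\ge\kappa_0$, the polynomial $P$ changes sign within $Cs^\beta\le s/2$ of $z(u)$. For the same reason, all its zeros in the window lie within $Cs^\beta$ of $z(u)$. ∎

**Lemma 4.** There is a pilot stage that always uses $o(n)$ queries and has the following guarantee, uniformly over $f\in\mathcal R(L,\kappa)$. It selects one of finitely many systems of lines from Lemma 2, and returns $t_0:U\to[-3b/4,3b/4]$ and $\hat A:U\to[0,C]$. Except with negligible probability, the selected system applies to $f$, and
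$$\|t_0-z\|_\infty\le Ca_0,\qquad \|\hat A-A\|_\infty\le Cn^{-c}.$$

*Proof.* Cover $\mathcal R(L,\kappa)$ by finitely many $C^1$ balls with centers $f_i$ in the class and radii $\rho_0(f_i)/2$. By compactness, there are a finite grid and $\kappa_1>0$ such that two members of the class differing by at most $2\kappa_1$ on the grid are within $\min_i\rho_0(f_i)/2$ in $C^1$.

Query each grid point $\lceil\log^2n\rceil$ times. Choose a member of the class within $\kappa_1$ of the averages, and a ball containing it. If there is no such member, choose any ball. Except with negligible probability, $f$ lies in the concentric ball of twice the radius, as required.

Divide $U$ into cubes of side comparable to $s_0$. In each, place a tensor grid with $\ell+1$ points per axis. On each grid line, first locate the root to a small constant accuracy by querying a fixed set of points $\lceil\log^2n\rceil$ times each. Then apply Fit with $s=2^js_0,2^{j-1}s_0,\dots,s_0$, where $2^js_0$ is comparable to a small constant. Each call provides a valid center for the next, because $Cs^\beta\le s/4$. Since $e_0<\beta/(2B)$, the total cost is
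$$O\big(s_0^{-(d-1)}a_0^{-2}\log^2n\big)=O\big(n^{2Be_0/\beta}\log^2n\big)=o(n).$$

By the implicit function theorem, $z$ has uniformly bounded $\beta$-Hölder norm on each cube of $U$. Tensor interpolation of the estimated roots reproduces polynomials of degree $\ell$ and has bounded operator norm. Its error is therefore $O(s_0^\beta)=O(a_0)$. Clip the interpolant to obtain $t_0$.

Finally, let $\hat A(u)=w(u,t_0(u))/\max(\kappa_0,P'(t))$, where $(P,t)$ is the last fit on a grid line in the same small cube as $u$. By Lemma 3 and the Hölder continuity of $\nabla f$, its error is $O(s_0^\gamma)$. Now apply (5). ∎

### 4.2 Theoretical results

The anchored estimate is polynomially more accurate than the root estimate it is built on.

**Lemma 5.** Suppose the pilot stage succeeds. On every line, except with negligible probability,
$$|W_k-G_u(z(u))|\le Cn^{-c}a_k\qquad(0\le k\le K).$$

*Proof.* Drop $u$ from the notation and write $\iota=\iota(k)$. By (5), $Ca_{k-1}\le s_k/2$. Lemma 3 and induction therefore give $|t_k-z|\le Ca_k$ for all $k$.

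The function $w-AF'$ is $\gamma$-Hölder and vanishes at $z$. Hence $|w-\hat AF'|\le Cn^{-c}$ between $z$ and $t_k$, and
$$|G(z)-G(t_k)-\hat AF(t_k)|=\Big|\int_z^{t_k}(w-\hat AF')\Big|\le Cn^{-c}a_k. \tag{6}$$
This proves the claim for $k=0$.

Let $k\ge1$. Since $k-\iota\le q$, (5) shows that $t_\iota$ lies in the window of the $k$th fit. There $|P_k(t_\iota)|\le|F(t_\iota)|+Ca_k<1$, so clipping has no effect. Using $P_k(t_k)=0$, Lemma 3 and (5),
$$|F(t_k)-(F-P_k)(t_\iota)|\le|t_k-t_\iota|\,\sup|F'-P_k'|\le Ca_\iota\frac{a_k}{s_k}\le Cn^{-c}a_k,$$
where the supremum is over that window. Combine this with (6). ∎

**Theorem 6.** For every $\beta>1$ and $d\ge1$, AMVE uses at most $n$ queries. Uniformly over $f\in\mathcal R(L,\kappa)$,
$$n\,\mathbb E_f(\hat V-V(f))^2\le(2J-1)^2\sigma^2D(f)^2+o(1).$$

*Proof.* **Cost.** For $k\ge1$, level $k$ of Step 2 uses
$$O(N_ka_k^{-2}\log^2n)=O\big(n^{1-c/2}\log^2n+n^{1-c}\log^3n\big)$$
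queries. Since $K$ is fixed, $n_1=o(n)$. Also $\sum_kN_k=o(n)$, so $n'=(1-o(1))n/(2J-1)$. An anchor term at level $k$ uses at most $n'+N_k$ queries, so the budget is respected.

The output is bounded, so failure of the pilot stage contributes negligibly to the risk. Condition on a successful pilot stage. Let $\tilde V$ be the unclipped output with the exact values of $F_u$ at the anchors. All $W_k$ are bounded by a constant, so the exceptional events of Lemma 5 also contribute negligibly.

**Error of $\tilde V$.** The expectations of the $\Delta_k$ telescope, which gives $\mathbb E\tilde V=V_0+\mathbb EW_K$. By (4) and Lemma 5, the bias is
$$O(n^{-c}a_K)=O(n^{-1/2-c/2}).$$
Next, $|\Delta_0|\le Ca_0$. For $k\ge1$, Lemma 5 gives $|\Delta_k|\le Cn^{-c}a_{k-1}\le Cn^{-c/2}a_k$. The lines are independent, so
$$\operatorname{Var}\tilde V\le C\frac{a_0^2}{N_0}+C\sum_{k=1}^K\frac{n^{-c}a_k^2}{N_k}=o(1/n).$$

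**Noise at the anchors.** Given Steps 1–3, the unclipped output minus $\tilde V$ is a sum of $2J-1$ independent centered Gaussian variables. Let $\bar A_k=N_k^{-1}\sum_i\hat A(u_{k,i})$. An anchor term at level $k$ with query counts $m_i$ has variance
$$\frac{\sigma^2}{N_k^2}\sum_{i:\,m_i>0}\frac{\hat A(u_{k,i})^2}{m_i}\le\frac{\sigma^2\bar A_k^2}{n'}.$$
Since $N_k\to\infty$, Lemma 4 and (4) give $\mathbb E\bar A_k^2=D(f)^2+o(1)$. The risk is thus at most $(2J-1)\sigma^2D(f)^2/n'+o(1/n)$, which is the claim. ∎

**Remark 7.** An anchor of accuracy $a$ remains useful until the accuracy reaches about $a^\beta$. Starting from the pilot accuracy of about $n^{-\beta/(2B)}$, it takes $J$ anchors to pass $n^{-1/2}$. The first anchor costs one measurement and each change of anchor costs two.

We next show that these measurements cannot be avoided. We surround the level set by nested layers. The mean of the function is shifted by $\delta$ outside the layers and by a further $2\delta$ inside each one. A random local perturbation hides each layer. Finding the layer takes so many queries that the information about the preceding shifts has by then saturated.

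**The hard prior.** Take $\sigma=1$, a regular $f_0$, and an integer $m\ge2$ with $\beta^m<B$. For a small fixed $\tau>0$ and $1\le j\le m-1$, define
$$H=n^{-1/(2B)},\quad \eta_0=H^\beta n^{-\tau},\quad r_j=\eta_{j-1}n^{-3\tau},\quad \eta_j=r_j^\beta n^{-\tau},\quad \delta_n=\frac{\log n}{\sqrt n}.$$
Since $\eta_{m-1}=n^{-\beta^m/(2B)-O(\tau)}$, we can fix $\tau$ so that $\delta_n=o(\eta_{m-1})$.

Fix $\alpha\in(0,1)$ and a smooth function $\omega$ supported in $(0,1)^d$, with $0\le\omega\le1$ and $\int\omega\ge1-\alpha$. Take a grid of cubes of side $H$ and keep the cubes $Q$ that meet $\Gamma_{f_0}$. Let $\omega_Q$ be $\omega$ rescaled to $Q$, and put $\Omega=\sum_Q\omega_Q$. By averaging over translations of the grid, we may assume
$$\int_{\Gamma_{f_0}}\frac{\Omega\,p}{|\nabla f_0|}\ge(1-\alpha)D(f_0). \tag{7}$$

Let $\nu=(\nu_0,\dots,\nu_{m-1})=(1,2,\dots,2)$. For $|\delta|\le\delta_n$, each cube receives the parameters
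$$\theta_{Q,j}=\nu_j\delta+\eta_j\xi_{Q,j},\qquad \Theta_Q=\sum_{j=0}^{m-1}\theta_{Q,j}.$$
The $\xi_{Q,j}$ are independent, with density $\varpi(\xi)\propto\exp(-1/(1-\xi^2))$ on $(-1,1)$. The score $-\varpi'/\varpi$ has finite moments of all orders. Note that $|\theta_{Q,j}|\le2\eta_j$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
$$v=f_0+\sum_Q\omega_Q\Theta_Q,\qquad \chi_0=1,\qquad \chi_j=\chi(v/r_j)\quad(j\ge1),$$
and define the random function
$$f=f_0+\sum_Q\omega_Q\sum_{j=0}^{m-1}\theta_{Q,j}\chi_j .$$
On a cube $Q$, the function $f$ depends only on $\theta_Q$.

**Lemma 8.** Uniformly in $\delta$, the following hold.

(a) $\|f-f_0\|_\beta\le Cn^{-\tau}$ for all values of $\xi$.

(b) $\operatorname{Var}(V(f)\mid\delta)=o(1/n)$.

(c) The function $\psi(\delta)=\mathbb E[V(f)\mid\delta]$ is $C^1$, and $\psi'\ge(2m-1)(1-\alpha)D(f_0)-o(1)$.

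*Proof.* (a) The bumps are supported inside disjoint cubes. The norm of a sum over cubes is therefore at most a constant times the largest norm of a summand. Both $\omega_Q\theta_{Q,0}$ and $\omega_Q\Theta_Q$ have norm at most $C\eta_0H^{-\beta}=Cn^{-\tau}$. In particular $\|v-f_0\|_\beta\le Cn^{-\tau}$. For $j\ge1$, (1) and $r_j\le H$ give
$$\|\omega_Q\theta_{Q,j}\chi_j\|_\beta\le C\eta_j(H^{-\beta}+r_j^{-\beta})\le Cn^{-\tau}.$$

(b) On $Q$ we have $f=v-\omega_Q\sum_{j\ge1}\theta_{Q,j}(1-\chi_j)$. The $j$th term vanishes unless $|v|>r_j$, and $\eta_j/r_j\to0$. Thus $|f-v|\le|v|/2$, and so $V(f)=V(v)$.

Given $\delta$, the difference $V(v)-V(f_0)$ is a sum of independent contributions from the cubes. The contribution of $Q$ is bounded in absolute value by $C\operatorname{vol}(Q\cap\{|f_0|\le C\eta_0\})$. By regularity, each of these volumes is $O(\eta_0H^{d-1})$ and their sum is $O(\eta_0)$. The variance is therefore $O(\eta_0^2H^{d-1})=O(n^{-1-2\tau})$.

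(c) For fixed $\xi$ we have $\partial_\delta v=(2m-1)\Omega$. Apply Lemma 2 to $v$ and differentiate its roots $z_v(u)$ implicitly. This gives
$$\partial_\delta V(v)=(2m-1)\,\mathbb E_u\Big[\frac{w\,\Omega}{\partial_tv}(u,z_v(u))\Big].$$
The roots of $v$ and $f_0$ differ by $O(\eta_0)=o(H)$, the function $\Omega$ is $O(1/H)$-Lipschitz, and $v\to f_0$ in $C^1$. Replacing $v$ by $f_0$ on the right thus changes it by $o(1)$. Apply (4) and (7), and average over $\xi$. ∎

The volume responds to $\delta$ about $2m-1$ times as strongly as it does to a constant shift. The next lemma shows that the data reveal no more about $\delta$ than they would about a constant shift.

**Lemma 9.** Uniformly over all algorithms and all $|\delta|\le\delta_n$, the Fisher information of the data satisfies $I(\delta)\le(1+o(1))n$.

*Proof.* Fix $\delta$. Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ observations, so that $x_t$ is $\mathcal F_{t-1}$-measurable.

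**Step 1: splitting over cubes.** The prior and the likelihood both factor over the cubes. The score for $\delta$ is therefore $\sum_Q\Lambda_Q$, where
$$\Lambda_Q=\mathbb E[\nu\cdot Z_Q\mid\mathcal F_n],\qquad Z_{Q,j}=-\frac{\varpi'(\xi_{Q,j})}{\eta_j\,\varpi(\xi_{Q,j})}.$$
The martingale $\mathbb E[\nu\cdot Z_Q\mid\mathcal F_t]$ starts at zero and changes only when $x_t\in Q$. The martingales of different cubes are thus orthogonal, and $I(\delta)=\sum_Q\mathbb E\Lambda_Q^2$.

Fix $Q$ and drop it from $\Lambda$, $Z$, $\theta$ and $\Theta$. Let $N(t)$ count the queries in $Q$ up to time $t$, and put $N=N(n)$. There are polynomially many cubes, and their counts sum to at most $n$. It suffices to prove, uniformly in $Q$, that
$$\mathbb E\Lambda^2\le(1+o(1))\,\mathbb EN+\text{negligible}. \tag{8}$$

**Step 2: several expressions for the score.** Put $g_t=\mathbf 1\{x_t\in Q\}\nabla_\theta f(x_t)$ and $T_t=\sum_{i\le t}\varepsilon_ig_i$. On $Q$,
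$$\partial_{\theta_j}f=\omega_Q\chi_j+\omega_Q^2\sum_{i\ge1}\frac{\theta_i}{r_i}\chi'(v/r_i)=\omega_Q\chi_j+o(1). \tag{9}$$
So $g_t$ is bounded. It is predictable once all the parameters are added to the filtration, and we apply (2) in that larger filtration.

The posterior density of $\theta$ given $\mathcal F_t$ is smooth and compactly supported. Its logarithmic gradient is $T_t-Z$. Integrating its gradient gives $\mathbb E[T_n-Z\mid\mathcal F_n]=0$. Hence, for every fixed vector $\nu'$,
$$\Lambda=\mathbb E[\nu'\cdot T_n+(\nu-\nu')\cdot Z\mid\mathcal F_n]. \tag{10}$$
Let $\nu^{(0)}=\nu$, and for $1\le k\le m-1$ let
$$\nu^{(k)}_j=\begin{cases}0,&j<k-1,\\-1,&j=k-1,\\2,&j\ge k.\end{cases}$$
Then $\nu-\nu^{(k)}$ involves only the coordinates $j\le k-1$.

The layers are nested, so $0\le\chi_k\le\chi_{k-1}\le1$ and $|2\chi_k-\chi_{k-1}|\le1$. Where $|v|>2r_{k+1}$, all $\chi_j$ with $j>k$ vanish. By (9), for $x_t\in Q$ and $0\le k\le m-1$,
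$$(\nu^{(k)}\cdot g_t)^2\le1+o(1)+C\,\omega_Q(x_t)\mathbf 1\{|v(x_t)|\le2r_{k+1}\}. \tag{11}$$
The last term is absent when $k=m-1$.

**Step 3: choosing the expression by the number of queries.** We have $\sum_{i\ge0}2^i\,\mathbb P(N>2^i)\le2\,\mathbb EN$. So for each $1\le k\le m-1$ there is a power of two $M_k$ with
$$\eta_{k-1}^{-2}n^{4\tau}\le M_k\le\eta_{k-1}^{-2}n^{5\tau},\qquad M_k\,\mathbb P(N>M_k)\le\frac{C\,\mathbb EN}{\log n}. \tag{12}$$
These numbers increase with $k$. Let $k(i)$ be the number of them that are smaller than $i$. Define
$$X=\sum_t\varepsilon_t\,\nu^{(k(N(t)))}\cdot g_t,\qquad R_k=\sum_{t:\,N(t)\le M_k}\varepsilon_t\big(\nu^{(k)}-\nu^{(k(N(t)))}\big)\cdot g_t .$$
On $\{k(N)=0\}$ we have $\nu\cdot T_n=X$. On $\{k(N)=k\}$ with $k\ge1$, we have $\nu^{(k)}\cdot T_n=X+R_k$. These events are $\mathcal F_n$-measurable. So (10) and Jensen's inequality give, in $L^2$ norms,
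$$\|\Lambda\|_2\le\|X\|_2+\sum_{k=1}^{m-1}\big\|\big(R_k+(\nu-\nu^{(k)})\cdot Z\big)\mathbf 1\{N>M_k\}\big\|_2. \tag{13}$$

**Step 4: the correction terms are small.** By (2), $\mathbb ER_k^4\le C\,\mathbb E(N\wedge M_k)^2\le CM_k\mathbb EN$. Cauchy–Schwarz and (12) give
$$\mathbb E[R_k^2;N>M_k]\le C\sqrt{M_k\,\mathbb EN\;\mathbb P(N>M_k)}\le\frac{C\,\mathbb EN}{\sqrt{\log n}}.$$
The variables $\eta_jZ_j$ have a fixed law with all moments finite. Truncating them at $n^\tau$ therefore causes negligible error. By Markov's inequality and (12),
$$\mathbb E\big[((\nu-\nu^{(k)})\cdot Z)^2;N>M_k\big]\le\frac{Cn^{2\tau}}{\eta_{k-1}^2}\cdot\frac{\mathbb EN}{M_k}+\text{negligible}\le Cn^{-2\tau}\mathbb EN+\text{negligible}.$$

**Step 5: a layer is rarely hit early.** If $k(N(t))=k-1$, then $N(t)\le M_k$. So (11) gives
$$\mathbb EX^2\le(1+o(1))\,\mathbb EN+C\sum_{k=1}^{m-1}h_k,$$
where
$$h_k=\mathbb E\sum_t\mathbf 1\{N(t)\le M_k\}\,\omega_Q(x_t)\,\mathbf 1\{|v(x_t)|\le2r_k\}.$$
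Condition on $\mathcal F_{t-1}$ and suppose $\omega_Q(x_t)>0$. The event $|v(x_t)|\le2r_k$ confines $\Theta$ to a known interval of length $4r_k/\omega_Q(x_t)$.

With the other coordinates fixed, the posterior density is at most the integral over $\theta_0$ of the absolute value of its $\theta_0$-derivative. Integrating over the other coordinates gives
$$\omega_Q(x_t)\,\mathbb P\big(|v(x_t)|\le2r_k\mid\mathcal F_{t-1}\big)\le4r_k\,\mathbb E\big[|Z_0|+|T_{t-1,0}|\;\big|\;\mathcal F_{t-1}\big],$$
where $T_{t,0}$ is coordinate $0$ of $T_t$.

The event $\{x_t\in Q,\ N(t)\le M_k\}$ is $\mathcal F_{t-1}$-measurable, and it occurs $N\wedge M_k$ times. Summing over $t$ yields
$$h_k\le4r_k\,\mathbb E\Big[(N\wedge M_k)\big(|Z_0|+\max_t|T_{t,0}|\big)\Big].$$
By (2), $\mathbb E\max_tT_{t,0}^2\le C\,\mathbb EN$. Truncate $Z_0$ as in Step 4, and apply Cauchy–Schwarz to the other term. We obtain
$$h_k\le Cr_k\big(n^\tau/\eta_0+\sqrt{M_k}\big)\mathbb EN+\text{negligible}\le Cn^{-\tau/2}\,\mathbb EN+\text{negligible}.$$

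Substituting Steps 4 and 5 into (13) proves (8). ∎

For a regular $f_0$ and $\rho>0$, define the local minimax risk
$$\mathcal M_n(f_0,\rho)=\inf_{\text{algorithms}}\ \sup_{\|f-f_0\|_\beta\le\rho}\mathbb E_f(\hat V-V(f))^2 .$$

**Theorem 10.** Let $m=1$, or let $m\ge2$ be an integer with $\beta^m<B$. For every regular $f_0$ and every $\rho>0$,
$$\liminf_{n\to\infty}n\,\mathcal M_n(f_0,\rho)\ge(2m-1)^2\sigma^2D(f_0)^2 .$$

*Proof.* Dividing the observations by $\sigma$ reduces to $\sigma=1$, since $D(f_0/\sigma)=\sigma D(f_0)$.

For $m=1$, apply (3) to $f=f_0+\delta$ with $\delta_n=\log n/\sqrt n$. Here $I(\delta)=n$, and Lemma 2 gives $\partial_\delta V(f)=D(f)\to D(f_0)$.

For $m\ge2$, use the hard prior, with $\delta$ distributed as in (3). By Lemma 8(a), this prior is supported in the ball of radius $\rho$ for large $n$. Lemma 8(c), Lemma 9 and (3) give
$$n\,\mathbb E(\hat V-\psi(\delta))^2\ge(2m-1)^2(1-\alpha)^2D(f_0)^2-o(1).$$
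By Lemma 8(b) and the triangle inequality in $L^2$, the same bound holds with $V(f)$ in place of $\psi(\delta)$. The supremum of the risk is at least its average under the prior. Finally, let $\alpha\to0$. ∎

**Corollary 11.** Suppose $\log_\beta B\notin\{2,3,\dots\}$. Then for every regular $f_0$,
$$\lim_{\rho\to0}\liminf_{n\to\infty}n\,\mathcal M_n(f_0,\rho)=\lim_{\rho\to0}\limsup_{n\to\infty}n\,\mathcal M_n(f_0,\rho)=(2J-1)^2\sigma^2D(f_0)^2 .$$
In the remaining cases, both limits lie between $(2J-3)^2\sigma^2D(f_0)^2$ and $(2J-1)^2\sigma^2D(f_0)^2$.

*Proof.* The upper bound follows from Theorem 6 and the continuity of $D$. For the lower bound, use Theorem 10 with $m=J$, or with $m=J-1$ in the remaining cases. ∎

**Corollary 12.** Let $d\ge2$, and let $f_0$ be regular with $D(f_0)>0$. On every $C^1$ ball around $f_0$, $n$ times the minimax mean squared error tends to infinity.

*Proof.* Fix any $m\ge2$. For $\beta'>1$ close enough to 1, we have $(\beta')^m<\beta'+(d-1)/2$. The $C^1$ ball contains a $\|\cdot\|_{\beta'}$-ball around $f_0$, so Theorem 10 applies with $\beta'$ and $m$. Let $m\to\infty$. ∎

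## 5 Illustrative Results

By Corollary 11, root mean squared error $\epsilon$ takes asymptotically $(2J-1)^2\sigma^2D^2/\epsilon^2$ queries. The factor jumps when $d$ crosses $2(\beta^j-\beta)+1$, for $j=2,3,\dots$. The table lists the dimensions for the first four values of the factor. Its entries come from the theorems, not from experiments.

| Smoothness | Factor 1 | Factor 9 | Factor 25 | Factor 49 |
|---|---|---|---|---|
| $\beta=3/2$ | 1–2 | 3–4 | 5–8 | 9–13 |
| $\beta=2$ | 1–4 | 6–12 | 14–28 | 30–60 |
| $\beta=3$ | 1–12 | 14–48 | 50–156 | 158–480 |

The omitted dimensions, such as $d=5,13,29$ for $\beta=2$, are the exceptional cases. For fixed $\beta$, the factor grows like $\log^2d$. All these statements let $n\to\infty$ with $\beta$ and $d$ fixed, and the lower-order terms may decay slowly.

## 6 Conclusion

Adaptive queries estimate the volume of a regular level set at the parametric rate in every dimension, for every smoothness above one. The optimal error is an odd multiple of the classical efficiency bound. The multiple is set by the number of times the measurement point must move closer to the boundary. We have not determined the exact constant when $\beta+(d-1)/2=\beta^j$ for an integer $j\ge2$. Adaptation to unknown $\beta$ also remains open.
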